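\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution Testing with Little Memory,\\ by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Canonne and Yang (2024): uniformity over a domain of size $k$ can be tested deterministically, in one pass and with memory $m$, from $O(k\log k/(\eps^4m))$ samples. We write the test statistic as the inner product of two i.i.d.\ vectors, after which the variance analysis is the triangle inequality. The same argument also gives their two randomized tradeoffs, for uniformity and closeness testing.
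\end{abstract}

\section{Introduction}

Distribution testing~\cite{GR00,BFRSW00} asks what can be decided about a probability distribution from far fewer samples than it takes to learn it. Its basic example is \emph{uniformity testing}, for which $\Theta(\sqrt k/\eps^2)$ samples are necessary and sufficient~\cite{Pan08,DGPP19}; see the monograph~\cite{Can22}. A tester that cannot store that many samples may need a longer stream. The known algorithms for trading memory against samples are easy to describe, and most of the effort goes into controlling their fluctuations on non-uniform inputs. This note shows how to avoid that effort.

\paragraph{Setting.}
An algorithm knows the parameters $k\ge2$, $\eps\in(0,1]$, $n$ and $m$. It makes one pass over $n$ independent samples from an unknown distribution $p$ on $[k]=\{1,\dots,k\}$, with a memory budget of $m$ bits. Write $u$ for the uniform distribution and $\dtv(p,q)=\frac12\sum_i|p_i-q_i|$. A \emph{uniformity tester} accepts if $p=u$ and rejects if $\dtv(p,u)>\eps$, in each case with probability at least $2/3$. A \emph{closeness tester} does the same with $u$ replaced by an unknown distribution $q$, from which it receives a second stream of $n$ samples.

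\paragraph{Regime of parameters.}
Logarithms are binary. We keep the standing assumption of~\cite[Eq.~(1)]{CY24} that
\begin{equation}\label{eq:regime}
 m\ge\max(\log k,\ \log n,\ \log(1/\eps)).
\end{equation}
There, as here, this lower end is meaningful only up to a constant factor, since a sample and a counter must fit in memory together. We therefore state memory bounds as $O(m)$. If the hidden constant is $c$, then running an algorithm with $m/c$ in place of $m$ meets a budget of exactly $m$ bits, provided that $m/c$ satisfies~\eqref{eq:regime}. This changes only the constants in the sample bounds.

\paragraph{Prior work.}
Diakonikolas, Gouleakis, Kane, and Rao~\cite{DGKR19} obtained the tradeoff $n=O(k\log k/(\eps^4m))$ for a restricted range of $m$, and proved it tight in part of that range. They store one set of samples, screen it for high multiplicities, and count its collisions with the rest of the stream. Meir~\cite{Mei21} removed the screening step, deriving the tradeoff from a general theorem on testers that compare samples along the edges of a graph. Like the optimal analysis of the classical collision tester~\cite{DGPP19,Gol17}, his proof counts overlapping comparisons and controls their covariance through the three-way collision probability $\sum_ip_i^3$.

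Canonne and Yang~\cite{CY24} instead average, over batches, the number of unseen domain elements. They import an expectation gap and a variance bound from~\cite{DGPP18,Can22}. That variance bound fails for distributions with heavy elements, so they also invoke a stochastic dominance argument from~\cite{DGPP18}. Table~\ref{tab:proofs} compares these proofs. The two randomized results of~\cite{CY24} rest on different tools: the domain compression theorem of~\cite{ACHST20}, sample-optimal testers used as black boxes, and an amplification step.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{4cm}|p{6.8cm}|}
\hline
\textbf{Proof}&\textbf{Statistic}&\textbf{Control of its fluctuations}\\\hline
\cite{DGKR19}&Collisions with one stored set&Screening step and conditional variance bounds; restricted range of $m$\\\hline
\cite{Mei21}&Collisions along a graph&Count of overlapping comparisons and a bound on three-way collisions\\\hline
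\cite{CY24}&Unseen elements in each batch&Cited variance bound for distributions without heavy elements, then stochastic dominance\\\hline
This note&Collisions between the halves of each batch&Triangle inequality\\\hline
\end{tabular}
\caption{Proofs of the tradeoff $n=O(k\log k/(\eps^4m))$.}\label{tab:proofs}
\end{table}

Estimating a squared norm by the inner product of two independent estimates is a known device; see Kim and Ramdas~\cite{KR24}, and Chen and Qin~\cite{CQ10} for a closely related variance formula. The use nearest to ours is the Gaussian mean tester of Diakonikolas, Kane, and Pensia~\cite{DKP23}. They use the identity behind our Lemma~\ref{lem:ip} under the null hypothesis, and treat the alternative by anti-concentration.

\subsection{Our results}

Our main contribution is a simpler proof of the following statement. It is~\cite[Theorem~1.1]{CY24} without the hypothesis $m\le k\log k$, whose removal is sketched there using further cited estimates.

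\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under~\eqref{eq:regime}, uniformity over $[k]$ can be tested by a deterministic one-pass algorithm (Algorithm~\ref{alg:batch}) with $O(m)$ bits of memory whenever $m\le n\log k$ and
\[
 n\ge C\cdot\frac{k\log k}{\eps^4m}.
\]
\end{theorem}

The proof, in Section~\ref{sec:main}, uses only the triangle, Cauchy--Schwarz and Chebyshev inequalities. In Section~\ref{sec:sketch} we reuse it to obtain the other two theorems of that paper~\cite[Theorems~1.2 and~1.3]{CY24}, again without invoking any earlier testing result.

\begin{theorem}\label{thm:rand}
There is an absolute constant $C'$ such that, under~\eqref{eq:regime}, uniformity over $[k]$ can be tested by a randomized one-pass algorithm with $O(m)$ bits of memory whenever $m\le k\log n$ and
\[
 n\ge C'\cdot\frac{k\sqrt{\log n}}{\eps^2\sqrt m}.
\]
\end{theorem}

\begin{theorem}\label{thm:close}
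Theorem~\ref{thm:rand} also holds for closeness testing, provided that in addition $n\ge C'k^{2/3}/\eps^{4/3}$.
\end{theorem}

\subsection{Outline of techniques}

If $A$ and $B$ are i.i.d.\ random vectors with mean $\mu$ and covariance matrix $\Sigma$, then the root mean square of $\ip AB$ is exactly the Frobenius norm of $\mu\mu^\top+\Sigma$. The norm of the first summand is the mean of $\ip AB$. So the inner product concentrates as soon as $\Sigma$ has small norm, and it remains to find vectors whose inner product can be obtained in little memory.

\begin{itemize}
\item For Theorem~\ref{thm:main}, we cut the stream into batches. The vector $A$ lists the empirical distributions of the first halves of all the batches, each centered at $u$, and $B$ does the same for the second halves. These vectors are too long to store, but their inner product is determined by one collision counter. The matrix $\Sigma$ consists of rescaled copies of the covariance matrix of a \emph{single} sample.
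\item For Theorems~\ref{thm:rand} and~\ref{thm:close}, we use one long batch and estimate the inner product with a standard linear sketch.
\end{itemize}

Algorithm~\ref{alg:batch} combines the bipartite collisions of~\cite{DGKR19} with batching as in~\cite{Mei21,CY24}, and it is a comparison-graph tester in Meir's sense. What we add is the analysis of the whole stream as a single centered inner product.

\section{Testing via Inner Products}\label{sec:main}

For a vector or a matrix, $\norm\cdot$ denotes the Euclidean norm of its list of entries. In particular, $\norm{xx^\top}=\norm x^2$.

\begin{lemma}\label{lem:ip}
Let $A,B$ be i.i.d.\ random vectors with mean $\mu$ and covariance matrix $\Sigma$. Then $Z=\ip AB$ satisfies
\[
 \E Z=\norm\mu^2\qquad\text{and}\qquad\sqrt{\E Z^2}\le\norm\mu^2+\norm\Sigma .
\]
\end{lemma}
\begin{proof}
By independence, $\E Z=\ip\mu\mu$ and $\E Z^2=\sum_{i,j}\E[A_iA_j]\,\E[B_iB_j]=\norm{\mu\mu^\top+\Sigma}^2$. Apply the triangle inequality.
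\end{proof}

We use Chebyshev's inequality in the following form.

\begin{lemma}\label{lem:cheb}
Let $\gamma>0$ and $\eta\in(0,1]$. Suppose that $\delta=0$ or $\delta\ge\gamma$, and put $\rho=\max(\gamma,\delta)$. If $\E Z=\delta^2$ and $\sqrt{\E Z^2}\le\delta^2+\eta\rho^2$, then the rule ``declare $\delta\ge\gamma$ if and only if $Z>\gamma^2/2$'' errs with probability at most $12\eta$.
\end{lemma}
\begin{proof}
In both cases an error requires $|Z-\E Z|\ge\rho^2/2$, while $\Var Z\le(\delta^2+\eta\rho^2)^2-\delta^4\le3\eta\rho^4$.
\end{proof}

We now prove Theorem~\ref{thm:main}. Read $T$ batches of $2s$ samples. In each batch, store the first $s$ samples and compare each of the last $s$ with all of them. This makes $M=Ts^2$ comparisons in total; let $K$ be the number that find equal values. We show that thresholding $K$ tests uniformity for any $s,T\ge1$ with
\begin{equation}\label{eq:M}
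 \sqrt M\ge60\sqrt k/\eps^2 .
\end{equation}
Put $\delta=\norm{p-u}$, $\gamma=2\eps/\sqrt k$ and $\rho=\max(\gamma,\delta)$. If $p=u$ then $\delta=0$, and if $\dtv(p,u)>\eps$ then $\delta\ge\gamma$ by Cauchy--Schwarz.

\paragraph{The statistic.}
Let $P_t$ and $P'_t$ be the empirical distributions of the two halves of batch $t$. The vectors
\[
 A=\frac1{\sqrt T}\,(P_1-u,\dots,P_T-u),\qquad
 B=\frac1{\sqrt T}\,(P'_1-u,\dots,P'_T-u)
\]
in $\mathbb R^{kT}$ are i.i.d., and their mean has norm $\delta$. Since $\ip xu=1/k$ for every probability vector $x$,
\[
 Z=\ip AB=\frac1T\sum_{t=1}^T\ip{P_t}{P'_t}-\frac1k=\frac KM-\frac1k .
\]

\paragraph{Correctness.}
The indicator vector of one sample has covariance matrix $\Gamma_p=\operatorname{diag}(p)-pp^\top$, and
\begin{equation}\label{eq:one}
 \norm{\Gamma_p}\le\norm p+\norm p^2\le2\norm p .
\end{equation}
The samples are independent, so the covariance matrix $\Sigma$ of $A$ is block diagonal, with $T$ blocks equal to $\Gamma_p/(sT)$. Using $\norm p\le\norm u+\delta$, then~\eqref{eq:M} and $\eps\le1$, we get
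\begin{equation}\label{eq:sigma}
 \norm\Sigma=\frac{\norm{\Gamma_p}}{\sqrt M}
 \le\frac{\eps^2}{30\sqrt k}\Bigl(\frac1{\sqrt k}+\delta\Bigr)
 \le\frac1{30}\Bigl(\frac{\gamma^2}4+\frac{\gamma\delta}2\Bigr)
 \le\frac{\rho^2}{40}.
\end{equation}
By Lemmas~\ref{lem:ip} and~\ref{lem:cheb}, rejecting exactly when $Z>\gamma^2/2$, that is, when $K>(1+2\eps^2)M/k$, errs with probability at most $12/40<1/3$.

\paragraph{Memory and samples.}
Take $s=\lceil m/(8\log k)\rceil$ and $T=\lceil3600k/(\eps^4s^2)\rceil$, so that~\eqref{eq:M} holds. The algorithm keeps $s$ samples and a constant number of integers of magnitude $O(M)=O(k/\eps^4+s^2)$. By~\eqref{eq:regime}, this takes $O(m)$ bits. Let $C=120000$. The hypothesis $m\le n\log k$ gives both $s\le n/8+1$ and $n^2\ge Ck/\eps^4$, so $s\le n/4$. The number of samples read is therefore
\[
 2sT\le\frac{7200\,k}{\eps^4s}+2s\le\frac{57600\,k\log k}{\eps^4m}+\frac n2\le n .
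\]
This proves Theorem~\ref{thm:main}.\qed

\begin{remark}[Why center at $u$?]
Centering shifts $Z$ by a constant, so it changes neither the algorithm nor its variance. It matters because Lemma~\ref{lem:ip} bounds that variance by $2\norm\mu^2\norm\Sigma+\norm\Sigma^2$, and centering lowers $\norm\mu^2$ from $1/k+\delta^2$ to $\delta^2$. Without it, the argument would need $M$ of order $k/\eps^8$. Centering thus replaces the delicate variance computation that~\cite[Remark~2.3]{CY24} identifies as the obstacle to a simple collision-based proof.
\end{remark}

\begin{remark}[No case distinctions]
The bound~\eqref{eq:sigma} holds for every $p$, however heavy its elements, and for every $s\ge1$, including $s>k$. Taking $T=1$ proves the optimal $O(\sqrt k/\eps^2)$ bound for testing without memory constraints.
\end{remark}

\begin{algorithm}[htb]
\caption{Uniformity testing by comparing half-batches}\label{alg:batch}
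\begin{algorithmic}[1]
\State $s\gets\lceil m/(8\log k)\rceil$, \ $T\gets\lceil3600k/(\eps^4s^2)\rceil$, \ $K\gets0$
\For{$t=1$ to $T$}
  \State Overwrite $x_1,\dots,x_s$ with the next $s$ samples
  \For{each of the following $s$ samples $y$}
    \State $K\gets K+|\{i:x_i=y\}|$
  \EndFor
\EndFor
\State Reject if $K>\lfloor(1+2\eps^2)Ts^2/k\rfloor$, and accept otherwise
\end{algorithmic}
\end{algorithm}

\section{Testing via Sketching}\label{sec:sketch}

For the randomized results we use the classical sketch of~\cite{AMS99,CCF02,TZ04}, whose short analysis we include. Let $U$ be a finite set and $D$ a power of two. Independently choose a pairwise independent function $h\colon U\to[D]$ and a $4$-wise independent function $\xi\colon U\to\{\pm1\}$, both with uniform values. Random polynomials of degree at most three over a field of characteristic two provide such functions with $O(\log|U|+\log D)$ bits. Define $S\colon\mathbb R^U\to\mathbb R^D$ by $(Sx)_j=\sum_{i:h(i)=j}\xi(i)x_i$.

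\begin{lemma}\label{lem:sketch}
For fixed $x,y$, the error $\ip{Sx}{Sy}-\ip xy$ has mean zero and second moment at most $2\norm x^2\norm y^2/D$.
\end{lemma}
\begin{proof}
The error is $\sum_{i<j}\xi(i)\xi(j)\mathbf 1_{h(i)=h(j)}(x_iy_j+x_jy_i)$. The signs make these terms centered and uncorrelated. Hence the second moment is $\frac1D\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2D\sum_{i,j}x_i^2y_j^2$.
\end{proof}

Both remaining theorems follow from the next statement.

\begin{proposition}\label{prop:l2}
Let $1\le d\le k$ and $s\ge1000k/(\eps^2\sqrt d)$ be integers. Let $p,q$ be distributions on a known set $U$ of size at most $2k^2$, with $\norm q\le3/\sqrt d$. From $2s$ samples of each, Algorithm~\ref{alg:sketch} distinguishes $p=q$ from $\norm{p-q}\ge\eps/\sqrt k$ with error probability at most $1/5$, using $O(d\log s)$ bits.
\end{proposition}
\begin{proof}
The algorithm stores $O(d)$ counters of $O(\log s)$ bits, and hash functions of $O(\log k)$ bits. Since $s\ge\sqrt k$, the memory bound follows.

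Now put $\delta=\norm{p-q}$, $\gamma=\eps/\sqrt k$ and $\rho=\max(\gamma,\delta)$. Let $A$ be the empirical distribution of the first $s$ samples from $p$ minus that of the first $s$ samples from $q$. Define $B$ likewise from the remaining samples. The algorithm compares $Z=\ip{SA}{SB}$ with $\gamma^2/2$. The vectors $A,B$ are i.i.d.\ with mean $p-q$ and covariance matrix $\Sigma=(\Gamma_p+\Gamma_q)/s$. By~\eqref{eq:one}, $\norm p\le\norm q+\delta$, and $\operatorname{tr}\Gamma_p,\operatorname{tr}\Gamma_q\le1$,
\[
 \norm\Sigma\le\frac{12}{s\sqrt d}+\frac{2\delta}s,
 \qquad
 \E\norm A^2=\delta^2+\operatorname{tr}\Sigma\le\delta^2+\frac2s .
\]
Our parameters satisfy $1/(s\sqrt d)\le\gamma^2/1000$, $1/s\le\gamma/1000$ and $\sqrt{2/D}\le1/(1000\sqrt d)$. Write $Z$ as $\ip AB$ plus the sketching error. Lemmas~\ref{lem:ip} and~\ref{lem:sketch} give $\E Z=\delta^2$ and, by the triangle inequality in $L^2$ and the independence of $A,B,S$,
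\[
 \sqrt{\E Z^2}\le\delta^2+\norm\Sigma+\sqrt{2/D}\;\E\norm A^2
 \le\delta^2+\frac{12\gamma^2+2\gamma\delta+\delta^2+\gamma^2}{1000}
 \le\delta^2+\frac{\rho^2}{60}.
\]
Lemma~\ref{lem:cheb} finishes the proof.
\end{proof}

For Theorem~\ref{thm:rand}, take $C'=4000$, $d=\lceil m/\log n\rceil\le k$ and $s=\lfloor n/3\rfloor$. The hypothesis gives $n\ge4000k/(\eps^2\sqrt d)$, so $s\ge n/4\ge1000k/(\eps^2\sqrt d)$. Apply Proposition~\ref{prop:l2} with $q=u$, whose samples the algorithm generates itself. Here $\norm u=1/\sqrt k\le3/\sqrt d$, and $\dtv(p,u)>\eps$ implies $\norm{p-u}\ge\eps/\sqrt k$. The memory is $O(d\log n)=O(m)$ by~\eqref{eq:regime}. This proves Theorem~\ref{thm:rand}.\qed

\begin{algorithm}[htb]
\caption{Testing with a sketched inner product}\label{alg:sketch}
\begin{algorithmic}[1]
\State Let $D$ be the least power of two with $D\ge2\cdot10^6d$, and draw $h,\xi$
\State Initialize $a,b\in\mathbb Z^D$ to zero
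\State For each of the first $s$ samples $x$ from $p$, add $\xi(x)$ to $a_{h(x)}$; for each of the first $s$ samples $y$ from $q$, subtract $\xi(y)$ from $a_{h(y)}$
\State Update $b$ in the same way with the next $s$ samples of each stream
\State Reject if $\ip ab>\eps^2s^2/(2k)$, and accept otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Closeness testing}

An unknown $q$ need not have small norm. We arrange this by the splitting technique of Diakonikolas and Kane~\cite{DK16}, which we recall with its proof. Keep $C'=4000$ and $s=\lfloor n/3\rfloor\ge n/4$, and set
\[
 d=\min(\lceil m/\log n\rceil,\ s)\le k .
\]
We still have $s\sqrt d\ge1000k/\eps^2$. If $d=\lceil m/\log n\rceil$ this follows as above, and if $d=s$ it follows from $s\ge1000k^{2/3}/\eps^{4/3}$.

Store the first $d$ samples from $q$, and discard the first $d$ from $p$.\footnote{Any fixed interleaving of the two streams is allowed: call $q$ the one that first delivers $d$ samples. The updates of Algorithm~\ref{alg:sketch} can be made in any order.} Let $F_i$ be the number of stored copies of $i$. Replace every later sample $i$, in either stream, by the pair $(i,j)$ with a fresh uniform $j\in[1+F_i]$. Given the stored samples, this produces independent samples from distributions $p',q'$ supported on a common set of $k+d\le2k$ points of $[k]\times[k+1]$. Even splitting preserves total variation distance. Thus $p=q$ implies $p'=q'$, while $\dtv(p,q)>\eps$ implies $\norm{p'-q'}\ge2\eps/\sqrt{2k}\ge\eps/\sqrt k$.

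Since $F_i$ is binomial and $\binom dj/(j+1)=\binom{d+1}{j+1}/(d+1)$,
\[
 \E\norm{q'}^2=\sum_i\E\frac{q_i^2}{1+F_i}
 =\sum_i\frac{q_i}{d+1}\sum_{j=0}^d\binom{d+1}{j+1}q_i^{j+1}(1-q_i)^{d-j}\le\frac1d .
\]
By Markov's inequality, $\norm{q'}\le3/\sqrt d$ except with probability $1/9$. Running Algorithm~\ref{alg:sketch} on $p',q'$ therefore errs with probability at most $1/9+1/5<1/3$. We have read $d+2s\le n$ samples from each stream. The memory is $O(d\log k+d\log s)$, which is $O(d\log n)=O(m)$ because $n\ge\sqrt k$. This proves Theorem~\ref{thm:close}.\qed

\section{Discussion and future work}

All three tradeoffs come from Lemma~\ref{lem:ip} and the covariance matrix of one sample. We have not optimized the constants, and the argument says nothing about lower bounds, so it does not address the optimality questions raised in~\cite{CY24}.

Second moments give constant error probability. A majority vote reduces the error to $\beta$ at the price of a factor $O(\log(1/\beta))$ in the number of samples, and without memory constraints one can do better than this~\cite{DGPP18}. We do not know whether an equally short argument gives the best dependence on $\beta$ in the streaming setting.

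\end{document}
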